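\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\xd}{x_{\mathrm d}}
\newcommand{\cB}{\overline{B}}
\DeclareMathOperator{\pr}{pr}

\title{Global Extremum Seeking on Riemannian Manifolds\\ via Smooth Geodesic Dither Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies extremum seeking with geodesic dithers on a compact connected Riemannian manifold $M$. For a smooth cost with a unique local minimizer, Taringoo, Dower, Ne\v{s}i\'c and Tan proved that trajectories which start near the minimizer end in a prescribed neighborhood of it. We keep their dither, change the update law, and obtain the same conclusion for \emph{every} initial state and for merely continuous costs, provided that the Euler characteristic of $M$ is zero. The algorithm is smooth, deterministic and periodic, has no state other than a point of $M$, and tolerates small disturbances. We prove that the condition on the Euler characteristic is necessary for such algorithms, and that one additional angular state removes it. With scheduled gains, every trajectory converges exponentially to the minimizer itself, and a single schedule serves all H\"older costs with polynomial growth away from the minimizer. The results apply to all compact connected Lie groups. Examples on $SO(3)$ and $S^2$ close the paper.
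\end{abstract}

\section{Introduction}

Many optimization problems in robotics, signal processing and mechanics have a manifold as their search space \cite{AMS}. When the cost can be measured but no model of it is available, a standard tool is extremum seeking, in which the current estimate is perturbed by a dither and updated from the measured response \cite{KW,TNM}.

Taringoo, Dower, Ne\v{s}i\'c and Tan \cite{TDNT} carried this method to Riemannian manifolds by dithering along geodesics. Their main theorem concerns a smooth cost $J$ with a unique local minimizer $x^*$ on a compact connected manifold $M$. For each neighborhood $U$ of $x^*$ it provides small amplitudes, a large frequency and a second neighborhood $\hat U$, such that trajectories starting in $\hat U$ ultimately remain in $U$. A local result for embedded manifolds, based on Lie brackets, is given in \cite{DSJE}.

Both algorithms approximate a gradient flow and inherit its saddle points and maxima. Moreover, no continuous flow on a compact manifold has a globally asymptotically stable point \cite{BB}. Later global results have therefore left the class of smooth deterministic systems. Ochoa and Poveda \cite{OP} obtain global practical asymptotic stability by hybrid switching; see also \cite{AP}. In \cite{OP} the cost is smooth with finitely many critical values, and the design needs a known threshold between the two lowest of them, as well as a family of diffeomorphisms adapted to the cost. Abdelgalil, Krsti\'c and Poveda \cite{AKP} use random dithers. They show, for smooth costs, that at late times the state is near the global minimizers with high probability, and they describe smooth deterministic extremum seeking on manifolds as generally local or at best almost global. In Euclidean spaces, exact convergence has been obtained with time-varying gains \cite{YDK}, and locally Lipschitz costs have been treated with dithers that fill a cube \cite{Will}.

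We show that convergence from every initial state requires neither switching nor randomness. Let $\chi(M)$ be the Euler characteristic.
\begin{enumerate}[(1)]
\item If $\chi(M)=0$, a smooth periodic geodesic dither algorithm achieves the conclusion of \cite{TDNT} with $\hat U=M$ (Theorem \ref{t:main}). The cost need only be continuous, its minimum value is unknown, and the dither amplitude is arbitrary. The total time spent outside $U$ is bounded uniformly, also under small disturbances. If there are several local minimizers, every trajectory ends near one of them.
\item If $\chi(M)\ne0$, no smooth periodic algorithm on $M$ does this, even for smooth costs and with bounded Euclidean filter states (Theorem \ref{t:obs}). One additional state on a circle is enough on every $M$ (Corollary \ref{c:angle}).
\item With scheduled gains, $U$ can also be replaced by $\{x^*\}$: every trajectory converges exponentially to $x^*$ (Theorem \ref{t:exact}).
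\end{enumerate}
To our knowledge, these are the first results of this kind for smooth deterministic extremum seeking on general compact manifolds. They are consistent with \cite{BB}, because the unstable motions that topology requires are placed inside $U$. A trajectory may linger there, leave, and return. Thus we do not obtain the uniform entry time of \cite{OP}, which no smooth system on $M$ can have. The gains are large and the transient sweeps the manifold, so no claim of numerical efficiency is made.

Several ingredients are classical. Searching along a nearly space-filling curve is an established device in global optimization \cite{SS}, and so is weighting by $e^{-\beta J}$ \cite{Pin}. Trapping all orbits of a flow in finitely many disjoint flow boxes is an idea of Wilson \cite{Wil}; see \cite{BW} for disjoint cross sections and \cite{AK} for spreading orbits by conjugation. Our obstruction is a transversality version of Dold's fixed point transfer \cite{Dold}. Averaging by composition with a flow is used in \cite{TDNT}, and the use of expanding coordinates to obtain exact convergence follows \cite{YDK}.

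Section \ref{s:pre} collects the preliminaries. Section \ref{s:main} gives the algorithms and the main results, and Section \ref{s:lie} specializes them to Lie groups. Sections \ref{s:so3} and \ref{s:s2} treat $SO(3)$ and $S^2$. The longer proofs are in the appendices.

\section{Preliminaries}\label{s:pre}

This section fixes the notation, summarized in Table \ref{tab}, and proves two elementary lemmas.

\begin{table}[ht]
\centering
\caption{Frequently used symbols}\label{tab}
\begin{tabular}{cl}
\hline\hline
Symbol & Description\\
\hline
$d$ & Riemannian distance\\
$B(x,r)$, $\cB(x,r)$ & open and closed metric balls\\
$\iota(M)$, $\chi(M)$ & injectivity radius and Euler characteristic\\
$|\cdot|$ & Riemannian norm on $TM$, maximum norm on coordinate vectors\\
$\|J\|$ & supremum norm of $J\in C(M)$\\
$\Phi^X_t$ & flow of a vector field $X$\\
$H_*$ & pushforward by a map $H$\\
$Q$ & the cube $[-1,1]^m$\\
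\hline
\end{tabular}
\end{table}

\subsection{Riemannian manifolds}

Throughout, $M$ is a smooth compact connected Riemannian manifold without boundary, of dimension $n\ge1$. It need not be orientable. By Hopf's theorem, $M$ has a smooth vector field without zeros if and only if $\chi(M)=0$ \cite[\S39]{St}. This holds in odd dimensions and for all parallelizable manifolds. If $n\ge2$, any finite list of distinct points can be mapped to any other such list of the same length by a diffeomorphism \cite{MV}.

Solutions of differential equations are locally absolutely continuous curves. For a continuous cost, the solutions of our algorithms exist for all future times but need not be unique. Our statements apply to all of them.

\subsection{Geodesic dithers}

Fix smooth vector fields $E_1,\dots,E_m$ such that every $v\in T_xM$ with $|v|\le1$ equals $\sum_i\lambda_iE_i(x)$ for some $\lambda\in Q$. An orthonormal frame has this property, and so does a large multiple of any finite spanning family. Put $\Lambda=\max_x\sum_i|E_i(x)|\ge1$. Fix an arbitrary amplitude $a>0$ and define
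\[
P(x,\lambda)=\exp_x\Big(a\sum_{i=1}^m\lambda_iE_i(x)\Big),\qquad \lambda\in Q.
\]
Since any two points are joined by a minimizing geodesic,
\begin{equation}\label{e:cover}
\cB(x,\rho)\subset\{P(x,\lambda):|\lambda|\le\rho/a\}\subset\cB(x,\Lambda\rho),\qquad 0<\rho\le a.
\end{equation}
As in \cite{TDNT}, the cost is measured only at the dithered point
\begin{equation}\label{e:dither}
\xd(t)=P(x(t),\sigma(t)),\qquad \sigma_i(t)=\sin\phi_i(t),
\end{equation}
where $x(t)$ is the optimizing trajectory. Well separated frequencies make $\sigma$ nearly fill $Q$.

\begin{lemma}\label{l:fill}
Let $N\ge2$, and let $\phi_1,\dots,\phi_m$ be $C^1$ functions on a compact interval $I$, with $\dot\phi_1>0$ and $\dot\phi_{i+1}\ge N\dot\phi_i$. Suppose that $\phi_1$ increases by $4\pi$ on $I$. Then for each $\lambda\in Q$ there is a subinterval on which $|\sigma-\lambda|\le4\pi/N$ and $\phi_m$ increases by $4\pi/N$.
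\end{lemma}

\begin{proof}
During the first $2\pi$ of the increase of $\phi_1$ there is a time at which $\sin\phi_1=\lambda_1$. Keep the interval that starts then and on which $\phi_1$ increases by $4\pi/N$. On it $|\sigma_1-\lambda_1|\le4\pi/N$, and $\phi_2$ increases by at least $4\pi$. Repeat with $\phi_2,\dots,\phi_m$.
\end{proof}

\subsection{Cost functions}

For a continuous cost $J:M\to\R$ and $\epsilon>0$, define
\begin{gather*}
D_J(q)=J(q)-\min_{\cB(q,a/2)}J,\qquad \MM(J)=\{q:D_J(q)=0\},\\
\Gamma_J(\epsilon)=\inf\{D_J(q):d(q,\MM(J))\ge\epsilon\},
\end{gather*}
with $\inf\emptyset=\infty$. The set $\MM(J)$ consists of local minimizers and contains all global minimizers. Some of the results use the following assumption.

\begin{assumption}\label{as}
The cost $J$ is continuous, and $\MM(J)$ is a single point $x^*$.
\end{assumption}

If $J$ has a unique local minimizer, as in \cite{TDNT}, Assumption \ref{as} holds for every $a$. If $a\ge2\operatorname{diam}M$, it only says that the global minimizer is unique.

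\begin{lemma}\label{l:gap}
For every continuous $J$ and $\epsilon>0$ we have $\Gamma_J(\epsilon)>0$. If all members of a compact set $\mathcal J\subset C(M)$ satisfy Assumption \ref{as}, then $\inf_{J\in\mathcal J}\Gamma_J(\epsilon)>0$.
\end{lemma}

\begin{proof}
Each point of $\cB(q,a/2)$ is within $d(q,q')$ of $\cB(q',a/2)$. Hence $D_J(q)$ is jointly continuous in $(J,q)$, and the first claim follows by compactness. If the second fails, there are $J_i\to J$ in $\mathcal J$, with minimizers $x_i^*\to p$, and points $q_i\to q$, such that $D_{J_i}(q_i)\to0$ and $d(q_i,x_i^*)\ge\epsilon$. Then $p$ and $q$ are distinct points of $\MM(J)$, a contradiction.
\end{proof}

\section{Optimization on Manifolds and Global Extremum Seeking}\label{s:main}

\subsection{A periodic algorithm}

Consider first $\dot x=1-u(x)$ on the circle, where $u$ is smooth, equals $2$ at a point $p$, and vanishes outside a short arc around $p$. Every trajectory comes to rest in that arc, although some must first go around the circle. The next lemma produces the same behavior, still with one scalar input, whenever $\chi(M)=0$. The input acts as a brake.

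\begin{lemma}\label{l:brake}
Let $\chi(M)=0$ and $r>0$. There are smooth vector fields $X_0,X_1$, with $|X_1|\le1$, and constants $\delta,T_0>0$ with the following property. Let $y:[t_0,\infty)\to M$ solve
\[
\dot y=X_0(y)+u(t)X_1(y)+\eta(t),\qquad \sup_{t\ge t_0}\int_t^{t+1}|\eta|\le\delta,
\]
where $u$ is locally integrable. Suppose that $p\in M$ and $S\subset M$ satisfy
\[
u(t)\ge2\ \text{ whenever } y(t)\in B(p,3r),\qquad u(t)\le0\ \text{ whenever } y(t)\notin S.
\]
Then
\begin{enumerate}[(a)]
\item there is $q\in S$ such that $y(t)\in B(q,r)$ for all large $t$;
\item the set of times at which $d(y(t),S)\ge r$ has measure at most $T_0$;
\item if $y(t_0)\in B(p,r)$, then $y(t)\in B(p,5r)$ for all $t\ge t_0$.
\end{enumerate}
\end{lemma}

\begin{proof}
See Appendix \ref{a:brake}.
\end{proof}

We now generate the input from measurements. Given an accuracy $\epsilon>0$, put
\[
r=\frac{\min\{a,\epsilon\}}{20\Lambda},
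\]
and take $X_0,X_1,\delta,T_0$ from Lemma \ref{l:brake}. Fix a smooth function $w:\R^m\to[0,1]$ that equals $1$ for $|\lambda|\le4r/a$ and $0$ for $|\lambda|\ge5r/a$. None of these objects depends on the cost. The \emph{extremum seeking system} is \eqref{e:dither} with $\phi_i(t)=N^{i-1}\omega t$, together with
\begin{equation}\label{e:es}
\dot x=X_0(x)+k\big(w(\sigma(t))-e^{-\beta\gamma}\big)\,e^{-\beta(J(\xd(t))+\nu(t))}\,X_1(x)+\eta(t).
\end{equation}
Here $\nu$ is a measurable measurement error and $\eta(t)\in T_{x(t)}M$ is a measurable disturbance. Thus the measurement passes through an exponential, is multiplied by a periodic signal, and drives a single vector field. The following theorem is the main result.

\begin{theorem}\label{t:main}
Let $\chi(M)=0$, let $a,\epsilon>0$, and let $J:M\to\R$ be continuous. Select, in this order,
\begin{itemize}
\item $\gamma>0$ with $2\gamma\le\Gamma_J(\epsilon/2)$;
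\item an integer $N\ge4\pi a/r$ such that $|J(P(x,\lambda))-J(P(x,\lambda'))|\le\gamma/8$ for all $x\in M$ and all $\lambda,\lambda'\in Q$ with $|\lambda-\lambda'|\le4\pi/N$;
\item $\beta\ge3\gamma^{-1}\log(2N^m)$ and $k\ge2e^{\beta(\|J\|+\gamma)}$.
\end{itemize}
Then there is $\omega^*$ such that, if $\omega\ge\omega^*$, $|\nu|\le\gamma/8$ and $|\eta|\le\delta/4$, every solution of \eqref{e:es}, with any initial time $t_0$ and any initial state, has the following properties.
\begin{enumerate}[(i)]
\item It ultimately remains in $B(p,\epsilon)$ for some $p\in\MM(J)$. Under Assumption \ref{as}, it ultimately remains in $B(x^*,\epsilon)$.
\item The total time during which $d(x(t),\MM(J))\ge\epsilon$ is at most $T_0$.
\item If $p$ minimizes $J$ on $\cB(p,2\Lambda a)$ and $x(t_0)\in B(p,r)$, then $x(t)\in B(p,\epsilon)$ for all $t\ge t_0$.
\end{enumerate}
One choice of $\gamma,N,\beta,k,\omega^*$ serves any given compact set $\mathcal J\subset C(M)$ on which $\Gamma_J(\epsilon/2)$ is bounded away from zero, and hence any given compact set of costs satisfying Assumption \ref{as}.
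\end{theorem}

\begin{proof}
See Appendix \ref{a:main}.
\end{proof}

\begin{corollary}\label{c:angle}
On an arbitrary $M$, all conclusions of Theorem \ref{t:main} hold for the $M$-component of a smooth periodic extremum seeking system with state $(x,\theta)\in M\times S^1$.
\end{corollary}

\begin{proof}
We have $\chi(M\times S^1)=0$. Apply Theorem \ref{t:main} with the product metric, the fields $E_1,\dots,E_m,\partial/\partial\theta$ and the cost $\hat J(x,\theta)=J(x)$. A ball projects onto the ball of the same radius, so $D_{\hat J}(x,\theta)=D_J(x)$. Therefore $\MM(\hat J)=\MM(J)\times S^1$ and $\Gamma_{\hat J}=\Gamma_J$.
\end{proof}

\begin{remark}
The tuning uses only an upper bound on $\|J\|$, a modulus of continuity, and a lower bound on $\Gamma_J(\epsilon/2)$. Property (ii) cannot be improved to a bound on the last time spent away from the minimizer. Indeed, for any smooth system on $M$, the map $x(t_0)\mapsto x(t)$ is onto $M$ for every $t$.
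\end{remark}

\subsection{The role of the Euler characteristic}

By a \emph{periodic law} we mean a system
\begin{equation}\label{e:law}
(\dot x,\dot\zeta)=F\big(t,x,\zeta,J(\Pi(t,x,\zeta))\big),\qquad (x,\zeta)\in M\times\R^\ell,
\end{equation}
where $F$ and the $M$-valued probing map $\Pi$ are smooth and have a common period $T$ in $t$. The variable $\zeta$ represents filter states, and $\ell=0$ is allowed. The undisturbed system \eqref{e:es} is a periodic law with $\ell=0$. So is the system of \cite{TDNT} when it is written with global vector fields.

\begin{theorem}\label{t:obs}
Let $\chi(M)\ne0$. There are costs $J_p\ge0$, $p\in M$, such that $(p,x)\mapsto J_p(x)$ is smooth, $J_p(p)=0$, the point $p$ is the only local minimizer of $J_p$, and the following holds. Consider any periodic law, and let $Z\subset\R^\ell$ be a nonempty compact convex set such that $M\times Z$ is forward invariant for each of the costs $J_p$. (For $\ell=0$ this is no restriction.) Then for some $p$ the closed loop with cost $J_p$ has a $T$-periodic solution with $d(x(0),p)\ge\iota(M)$.
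\end{theorem}

\begin{proof}
See Appendix \ref{a:obs}.
\end{proof}

A law designed for one cost could have the minimizer built into it. It is therefore natural to ask that a law work for a compact family of costs. Since $\{J_p\}$ is such a family, Theorems \ref{t:main} and \ref{t:obs} give an exact criterion.

\begin{corollary}\label{c:iff}
The following statements are equivalent.
\begin{enumerate}[(i)]
\item $\chi(M)=0$.
\item For every $\epsilon>0$ and every compact set $\mathcal J\subset C(M)$ of smooth costs, each with a unique local minimizer, there is a periodic law with $\ell=0$ such that, for every $J\in\mathcal J$, all trajectories ultimately remain within $\epsilon$ of the minimizer of $J$.
\end{enumerate}
\end{corollary}

\begin{remark}\label{r:exact}
A periodic law with $\ell=0$ cannot remove the residual $\epsilon$. Let $J_p$ be any continuous family of costs with minimizers $p\in M$. Suppose that, for every cost $J_p+c$ with $c\in[0,1]$, all trajectories converge to $p$. By periodicity the constant curve $p$ is then a solution, so $F(t,p,J_p(\Pi(t,p))+c)=0$ for all $t$, $p$ and $c\in[0,1]$. Apply this identity at a point $q\ne p$ with $\|J_q-J_p\|\le1/2$. It shows that $q$ is an equilibrium for the cost $J_p+1/2$, a contradiction.
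\end{remark}

\subsection{Exact convergence}

In view of Remark \ref{r:exact}, we now let the gains vary with time. Put $\hat M=M$ if $\chi(M)=0$, and $\hat M=M\times S^1$ otherwise. The state is $\xi\in\hat M$, and $x=\pr\xi$ is its $M$-component.

Let $\rho=\min\{a,\iota(M)\}/4$, and take $X_0,X_1$ from Lemma \ref{l:brake} on $\hat M$ with $r=\rho/12$. Fix a smooth $\psi:\R\to[0,1]$ that equals $1$ on $(-\infty,1/2]$ and $0$ on $[3/4,\infty)$. For $p\in M$ define vector fields on $\hat M$ by
\begin{gather*}
V_p(\xi)=\psi\big(d(x,p)/\rho\big)\exp_x^{-1}(p),\qquad
Y_p(\xi)=X_0(\xi)+2\psi\big(2d(x,p)/\rho\big)X_1(\xi),\\
W(t,p,\cdot)=\big(\Phi^{V_p}_t\big)_*Y_p .
\end{gather*}
The field $V_p$ is extended by zero and has no angular component. The field $Y_p$ brakes near $p$, and the flow of $V_p$ shrinks the braking region to $p$. All three fields are jointly smooth in their arguments and independent of $J$.

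A \emph{schedule} is a smooth function $\beta:[0,\infty)\to[1,\infty)$ with $0\le\dot\beta\le\beta^2$. Consider the dither \eqref{e:dither} together with
\begin{equation}\label{e:exact}
\dot\xi=e^{\beta(t)^2-\beta(t)J(\xd(t))}\,W(t,\xd(t),\xi),\qquad
\phi_i(t)=\int_0^t\beta(s)^{i-1}e^{2\beta(s)^2}ds.
\end{equation}
Under Assumption \ref{as}, let $\varpi(s)=\max\{|J(q)-J(q')|:d(q,q')\le s\}$ and
\[
\varrho_J(b)=\max\big\{d(q,x^*):J(q)\le J(x^*)+\varpi(b^{-1/2})+b^{-1/2}\big\}.
\]
Since $x^*$ is the only global minimizer, $\varrho_J(b)$ decreases to $0$ as $b\to\infty$.

\begin{theorem}\label{t:exact}
Let $M$ and $a>0$ be arbitrary, and let $J$ satisfy Assumption \ref{as}. There are schedules such that
\begin{equation}\label{e:sched}
e^{ct}\big(\varrho_J(\beta(t))+1/\beta(t)\big)\to0\quad\text{as }t\to\infty,\quad\text{for every }c>0.
\end{equation}
For any such schedule, every solution of \eqref{e:exact} satisfies
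\[
d(x(t),x^*)\le ae^{-t}\qquad\text{for all sufficiently large }t.
\]
The single schedule $\beta(t)=e^{t^2}$ satisfies \eqref{e:sched} whenever $J$ is H\"older continuous and $J(q)-J(x^*)\ge c_0\,d(q,x^*)^{\alpha}$ on $M$ for some $c_0,\alpha>0$.
\end{theorem}

\begin{proof}
See Appendix \ref{a:exact}.
\end{proof}

\begin{remark}
Under Assumption \ref{as}, the last statement covers every smooth cost with a nondegenerate minimizer, with no tuning at all. Theorem \ref{t:exact} assumes exact measurements. As in \cite{TDNT}, its conclusion concerns $x(t)$. The dither amplitude may be arbitrarily small, but it does not decay.
\end{remark}

\section{Global extremum seeking on Lie groups}\label{s:lie}

Let $G$ be a compact connected Lie group of dimension $n\ge1$ with a bi-invariant metric. Let $e_1,\dots,e_n$ be an orthonormal basis of its Lie algebra, and let $E_1,\dots,E_n$ be the corresponding left invariant fields. Geodesics are translates of one-parameter subgroups, so the dither \eqref{e:dither} becomes
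\[
g_{\mathrm d}(t)=g(t)\exp\Big(a\sum_{i=1}^n\sin\phi_i(t)\,e_i\Big).
\]

\begin{corollary}\label{c:lie}
With this dither, Theorems \ref{t:main} and \ref{t:exact} hold on $G$ without any additional state.
\end{corollary}

\begin{proof}
The field $E_1$ has no zeros, so $\chi(G)=0$.
\end{proof}

This is a global counterpart of the local theorem for compact groups in \cite{TDNT}. Noncompact groups are not treated here.

\section{Example on $SO(3)$}\label{s:so3}

Scale the metric so that $d(g,g_*)$ is the rotation angle of $g_*^{\top}g$. The attitude cost used in \cite{TDNT} is
\[
J(g)=3-\operatorname{tr}(g_*^{\top}g)=2-2\cos d(g,g_*).
\]
Its gradient vanishes at $g_*$ and at all attitudes half a turn from $g_*$, so gradient descent does not converge globally. However, $g_*$ is the only local minimizer, and $J\ge4\pi^{-2}d(\cdot,g_*)^2$. By Corollary \ref{c:lie}, one tuning of \eqref{e:es} brings every initial attitude to within $\epsilon$ of $g_*$, whatever the unknown target $g_*$ is. System \eqref{e:exact} with $\beta=e^{t^2}$ makes every trajectory converge to $g_*$ exponentially. Both statements also hold for the nonsmooth cost $d(\cdot,g_*)$.

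\section{Example on $S^2$}\label{s:s2}

On the unit sphere let $J_p(x)=1-\langle p,x\rangle$. Here the obstruction can be seen directly. Let $\Psi_p$ be the period map of any periodic law with $\ell=0$ and cost $J_p$. The map $p\mapsto-\Psi_p(-p)$ is homotopic to the identity. Its Lefschetz number is $2$, so it has a fixed point $p$. For this $p$, the trajectory that starts at the maximizer $-p$ returns to it after every period. With one additional angle, Corollary \ref{c:angle} and Theorem \ref{t:exact} give practical and exact convergence, respectively, from every initial state and for every $p$.

\section{Conclusion}

The local convergence theorem for geodesic extremum seeking has a global version, within the class of smooth periodic systems on $M$, exactly when $\chi(M)=0$. That version needs only continuity of the cost. One angular state extends it to all compact connected manifolds, and scheduled gains make the convergence exact. We have not determined the shortest possible transient or the smallest gains that suffice.

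\appendix

\section{Proof of Lemma \ref{l:brake}}\label{a:brake}

We begin with two facts on vector fields without zeros. The first is of a standard type \cite{BW,Wil}, and we prove it in the form needed here.

\begin{lemma}\label{l:box}
Let $X$ be a smooth vector field without zeros, and let $r>0$. There are $h\in(0,r/3]$ and finitely many pairwise disjoint compact sets $\Omega_j$, called boxes, with the following properties. Each box has diameter less than $r$ and smooth coordinates $(z,s)\in[-5,5]^{n-1}\times[-3h,3h]$ in which $X=\partial/\partial s$. Every orbit segment of duration $r$ meets the core $\{|z|\le1,\ s=0\}$ of some box.
\end{lemma}

\begin{proof}
By the flow box theorem there are finitely many embeddings $\varphi_i:[-2,2]^{n-1}\times[-\tau_i,\tau_i]\to M$, with $\tau_i\le r/4$, that carry $\partial/\partial s$ to $X$ and for which the sets $\varphi_i((-1,1)^{n-1}\times(-\tau_i,\tau_i))$ cover $M$. A \emph{plate} in chart $i$ is a set $\varphi_i(A\times\{s\})$, where $A\subset(-2,2)^{n-1}$ is a closed cube and $|s|<\tau_i$. Its core corresponds to the concentric cube $A'$ that is five times smaller.

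Suppose that finitely many disjoint plates have been chosen in the charts before $i$. They are compact and transverse to $X$, so a compact orbit segment meets them finitely often. Hence each $z\in[-1,1]^{n-1}$ is the center of a cube $A_z$ for which, with some nonempty open interval $I_z\subset(-\tau_i,\tau_i)$, the set $\varphi_i(A_z\times I_z)$ avoids the earlier plates and has diameter less than $r/2$. Finitely many of the cubes $A_z'$ cover $[-1,1]^{n-1}$. For these, choose distinct levels $s_z\in I_z$ and add the plates $\varphi_i(A_z\times\{s_z\})$.

After the last chart, all plates are disjoint, and every point is carried to a core by the flow in a time of absolute value less than $r/2$. Apply this to the midpoint of an orbit segment of duration $r$. Finally, rescale each cube to $[-5,5]^{n-1}$ and thicken the plates by the flow for times $|s|\le3h$, with $h$ small.
\end{proof}

\begin{lemma}\label{l:dense}
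Let $\chi(M)=0$ and $r>0$. There are a smooth unit vector field $X$ and $L>0$ such that every orbit segment of duration $L$ meets every open ball of radius $r$.
\end{lemma}

\begin{proof}
This is clear on the circle, so let $n\ge2$. Take a vector field $X'$ without zeros, and apply Lemma \ref{l:box} to it with $1$ in place of $r$. Cover $M$ by finitely many balls $B(q_i,r/2)$, and choose distinct numbers $s_i\in(0,h)$. Let $A_{ij}$ be the slice $\{|z|\le1,\ s=s_i\}$ of $\Omega_j$. Every orbit segment of $X'$ of duration $1+h$ meets, for some $j$, all the slices $A_{ij}$.

Choose a diffeomorphism $H_1$ that sends the center of each $A_{ij}$ into $B(q_i,r/2)$. The slices are disjoint and compact, so there is a smooth vector field equal to $-\sum_l z_l\,\partial/\partial z_l$ on each of them. Its flow contracts each slice to its center. If $H_2$ is this flow at a sufficiently large time, then $H=H_1\circ H_2$ satisfies $H(A_{ij})\subset B(q_i,r/2)$ for all $i,j$.

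Every orbit segment of $H_*X'$ of duration $1+h$ therefore meets all the balls $B(q_i,r/2)$. Every open ball of radius $r$ contains one of them. Take $X=H_*X'/|H_*X'|$ and $L=(1+h)\max|H_*X'|$.
\end{proof}

\subsection*{Construction of the fields}

Take $X$ and $L$ from Lemma \ref{l:dense}. Then take $h$ and the boxes $\Omega_j$ from Lemma \ref{l:box}, for this $X$ and the given $r$. In $\Omega_j$ define
\[
K_j=\{|z|\le3,\ |s|\le h\},\qquad R_j=\{|z|\le4,\ |s|\le2h\},
\]
and let $K=\bigcup_jK_j$. Choose smooth functions $f_0,f_1:M\to[0,1]$ as follows. The function $f_0$ is supported in the interiors of the boxes and equals $1$ on each $R_j$. The function $f_1$ is supported in the interior of $K$ and equals $1$ on the set $\{|z|\le2,\ |s|\le h/2\}$ of each box. For a small $\kappa>0$ put
\[
X_0=X+\kappa f_0\sum_{i=1}^{n-1}\sin(z_i/\kappa)\frac{\partial}{\partial z_i},\qquad X_1=-f_1X.
\]
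The oscillating term prevents a slowed trajectory from drifting sideways. In $R_j$ the equation for $y$ reads
\begin{equation}\label{e:coord}
\dot z_i=\kappa\sin(z_i/\kappa)+\eta_i,\qquad \dot s=1-uf_1+\eta_n.
\end{equation}

Below, $C$ denotes constants independent of $\kappa$, $\delta$, $u$, $\eta$ and the solution. On a time interval of length $\Delta$, each $|\eta_i|$ has integral at most $C\delta(1+\Delta)$. We require
\[
\kappa\le1/20,\qquad C\delta<c:=\tfrac12\min\{1,\kappa,h\}.
\]
One further smallness condition on $\kappa+\delta$ is imposed in Step 2. All conditions are met by choosing first $\kappa$ and then $\delta$ small.

Call the right side of an equation in \eqref{e:coord}, without its error term, the \emph{drift}. We use the following barrier principle. If the drift of a coordinate is at most $-c$ whenever that coordinate lies in a given interval of length at least $c$, then the coordinate cannot cross this interval upwards. Indeed, a crossing of duration $\Delta$ would give $c\le-c\Delta+C\delta(1+\Delta)$, which is false. The same holds with the directions reversed.

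\subsection*{Step 1: visits}

A \emph{visit} begins at the first time at which $y\in K$, say $y=(z^0,s^0)\in K_j$. It ends when $y$ first reaches $\partial R_j$, if this happens. The next visit begins when $y$ is next in $K$, and so on. Since $\partial R_j$ has positive distance from $K$, visits cannot accumulate in finite time. The remaining parts of the trajectory are called \emph{free arcs}. They avoid $K$, so on them $|\dot y-X(y)|\le C\kappa+|\eta|$.

The interval $[z_i^0,z_i^0+10\kappa]$ contains an interval of length $\kappa$ on which $\sin(z_i/\kappa)\le-1/2$. Likewise, $[z_i^0-10\kappa,z_i^0]$ contains one on which $\sin(z_i/\kappa)\ge1/2$. By the barrier principle,
\begin{equation}\label{e:pin}
|z-z^0|\le10\kappa\le1/2\quad\text{throughout the visit.}
\end{equation}
For $s\in[-2h,-h]$ the drift of $s$ is $1$, so $s$ cannot reach $-2h$. Hence a visit can end only on the face $s=2h$.

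\subsection*{Step 2: comparison with an orbit}

Form a path $\tilde y:[0,\Theta)\to M$, with $\Theta\le\infty$, as follows. Keep the free arcs with their durations. Replace each visit by the orbit segment of $X$ from $(z^0,s^0)$ to $(z^0,2h)$, whose duration lies in $[h,3h]$. If a visit never ends, stop $\tilde y$ at the end of the corresponding segment. By \eqref{e:pin}, $\tilde y$ has a jump of size at most $C\kappa$ after each completed visit.

Embed $M$ in a Euclidean space. The Euclidean and Riemannian distances are equivalent on $M$, and $X$ is Lipschitz. Up to time $L+2r$, the path $\tilde y$ has at most $1+(L+2r)/h$ jumps and at most that many free arcs. Therefore
\[
\Big|\tilde y(\tau)-y(t_0)-\int_0^\tau X(\tilde y)\Big|\le C(\kappa+\delta),\qquad \tau<\min\{\Theta,L+2r\}.
\]
For the same $\tau$, Gronwall's inequality gives
\begin{equation}\label{e:shadow}
d\big(\tilde y(\tau),\Phi^X_\tau(y(t_0))\big)\le C(\kappa+\delta).
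\end{equation}
We require the right side of \eqref{e:shadow} to be less than $r$. We also require it to be less than the distance, for each box, from the compact set $\{|z|\le1,\ s=-h/2\}$ to the complement in $M$ of the open set $O_j=\{|z|<3/2,\ -h<s<0\}$.

\subsection*{Step 3: capture}

The orbit of $y(t_0)$ meets $B(p,r)$ at a time $\tau_0\in[0,L]$. If $y(t_0)\in B(p,r)$, take $\tau_0=0$. The orbit meets a core during $[\tau_0+h/2,\tau_0+h/2+r]$. So at some time $\tau_1\in[\tau_0,\tau_0+r]$ it lies in the set $\{|z|\le1,\ s=-h/2\}$ of a box $\Omega_j$. Since $|X|=1$, this box is contained in $B(p,3r)$.

Suppose that $\Theta>\tau_1$. By \eqref{e:shadow}, $\tilde y(\tau_1)\in O_j\subset K_j$. Free arcs avoid $K$ and the boxes are disjoint. Hence $\tau_1$ belongs to a segment that replaces a visit to $\Omega_j$, and this visit has $|z^0|<3/2$ and $s^0<0$. During the visit $u\ge2$, and $|z|\le2$ by \eqref{e:pin}. The drift of $s$ is therefore at most $-1$ for $s\in[0,h/2]$. By the barrier principle the visit never ends, so $\Theta\le\tau_1+3h$. In all cases,
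\begin{equation}\label{e:Theta}
\Theta\le\tau_0+2r\le L+2r.
\end{equation}

\subsection*{Step 4: conclusions}

By \eqref{e:Theta}, there are at most $\Theta/h$ visits, and the free arcs have total duration at most $\Theta$. Thus there is a last visit, and it never ends.

During a visit to a box disjoint from $S$ we have $u\le0$, so the drift of $s$ is at least $1$. If such a visit has lasted for a time $\Delta$, then $\Delta-c(1+\Delta)\le3h$, whence $\Delta\le7h$. The last box therefore meets $S$. Its diameter is less than $r$, which proves (a).

The inequality $d(y,S)\ge r$ can hold only on free arcs and during visits to boxes disjoint from $S$. Their total duration is at most $8\Theta$. This proves (b) with $T_0=8(L+2r)$.

Finally, let $y(t_0)\in B(p,r)$, so that $\Theta\le2r$. Each $y(t)$ is within $r$ of some $\tilde y(\tau)$. By \eqref{e:shadow}, that point is within $r$ of $\Phi^X_\tau(y(t_0))\in B(p,3r)$. This proves (c). \qed

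\section{Proof of Theorem \ref{t:main}}\label{a:main}

The parameters $\gamma$ and $N$ exist by Lemma \ref{l:gap} and uniform continuity. Fix a solution, and write \eqref{e:es} as $\dot x=X_0(x)+u(t)X_1(x)+\eta(t)$, where
\[
u=k\big(w(\sigma)-e^{-\beta\gamma}\big)e^{-\beta\tilde J},\qquad \tilde J(t)=J(\xd(t))+\nu(t).
\]
Then $|u|\le u_{\max}:=ke^{\beta(\|J\|+\gamma)}$, a bound independent of $\omega$.

\subsection*{Step 1: averaging}

Divide $[t_0,\infty)$ into consecutive windows of length $4\pi/\omega$. Let $\bar u$ be equal, on each window, to the mean of $u$ over that window. Put
\[
v(t)=\int_{t_0}^t(u-\bar u),\qquad y(t)=\Phi^{X_1}_{-v(t)}(x(t)).
\]
Then $y(t_0)=x(t_0)$ and $d(x(t),y(t))\le|v(t)|\le8\pi u_{\max}/\omega$. Since $X_1$ is invariant under its own flow,
\[
\dot y=\big(\Phi^{X_1}_{-v}\big)_*\big(X_0(x)+\eta\big)+\bar uX_1(y)=X_0(y)+\bar uX_1(y)+\tilde\eta,
\]
where $|\tilde\eta|\le C|v|+2|\eta|$ for small $|v|$, and $C$ depends only on $X_0$ and $X_1$.

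The speed of $x$ is bounded independently of $\omega$, and $J\circ P$ is uniformly continuous. Hence there is $\omega^*$, independent of the solution, such that for $\omega\ge\omega^*$
\begin{equation}\label{e:avg}
|\tilde\eta|\le\delta,\qquad d(x(t),y(t))\le r,\qquad
\big|\tilde J(t')-J(P(y(t),\sigma(t')))\big|\le\gamma/4
\end{equation}
whenever $t$ and $t'$ lie in the same window.

\subsection*{Step 2: the sign of the averaged input}

Fix $t$. Write $j(\lambda)=J(P(y(t),\lambda))$, and let $\langle\cdot\rangle$ be the mean over the window containing $t$. Thus
\begin{equation}\label{e:ubar}
\bar u(t)/k=\langle w(\sigma)e^{-\beta\tilde J}\rangle-e^{-\beta\gamma}\langle e^{-\beta\tilde J}\rangle.
\end{equation}
For each $\lambda\in Q$, Lemma \ref{l:fill} gives a subinterval of relative length $N^{-m}$ on which $|\sigma-\lambda|\le4\pi/N\le r/a$. On it $\tilde J\le j(\lambda)+3\gamma/8$, by \eqref{e:avg} and the choice of $N$. The choice of $\beta$ gives $N^{-m}\ge2e^{-3\beta\gamma/8}$. So the contribution of this subinterval to $\langle e^{-\beta\tilde J}\rangle$ is at least
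\begin{equation}\label{e:contrib}
2e^{-\beta(j(\lambda)+3\gamma/4)}.
\end{equation}

Suppose first that $p$ minimizes $J$ on $\cB(p,2\Lambda a)$ and that $y(t)\in B(p,3r)$. By \eqref{e:cover}, $p=P(y(t),\lambda)$ for some $|\lambda|\le3r/a$. On the corresponding subinterval $w(\sigma)=1$. Also $P(y(t),Q)\subset\cB(p,2\Lambda a)$, so $\tilde J\ge J(p)-\gamma/4$ on the whole window. From \eqref{e:ubar} and \eqref{e:contrib},
\begin{equation}\label{e:on}
\bar u(t)\ge k\big(2e^{-\beta(J(p)+3\gamma/4)}-e^{-\beta(J(p)+3\gamma/4)}\big)\ge2.
\end{equation}

Suppose next that $t$ is any time with $\bar u(t)>0$. Let $q=P(y(t),\lambda)$, where $\lambda$ minimizes $j$ on $\{|\lambda|\le5r/a\}$. The first term in \eqref{e:ubar} is at most $e^{-\beta(J(q)-\gamma/4)}$. By \eqref{e:contrib}, the subtracted term is at least $e^{-\beta(\min_Qj+7\gamma/4)}$. Hence $J(q)<\min_Qj+2\gamma$. By \eqref{e:cover},
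\[
d(q,y(t))\le5\Lambda r=\min\{a,\epsilon\}/4,\qquad \cB(q,a/2)\subset\cB(y(t),a)\subset P(y(t),Q).
\]
It follows that $D_J(q)<2\gamma\le\Gamma_J(\epsilon/2)$, and so $d(q,\MM(J))<\epsilon/2$. We have shown that
\begin{equation}\label{e:off}
\bar u(t)\le0\quad\text{whenever}\quad y(t)\notin S:=\{y:d(y,\MM(J))<3\epsilon/4\}.
\end{equation}

\subsection*{Step 3: conclusions}

By \eqref{e:avg}, \eqref{e:on} and \eqref{e:off}, Lemma \ref{l:brake} applies to $y$ and $\bar u$, with $p$ a global minimizer. Recall that $r\le\epsilon/20$ and $d(x,y)\le r$. Part (a) shows that $x(t)$ ultimately remains within $2r+3\epsilon/4<\epsilon$ of a fixed point of $\MM(J)$, which is (i). If $d(x(t),\MM(J))\ge\epsilon$, then $d(y(t),S)\ge\epsilon/4-r\ge r$, so (b) gives (ii). For $p$ as in (iii), the lemma applies with that $p$, and (c) gives $d(x(t),p)<6r<\epsilon$.

The parameters depend on $J$ only through an upper bound on $\|J\|$, a modulus of continuity, and a lower bound on $\Gamma_J(\epsilon/2)$. A compact subset of $C(M)$ is bounded and equicontinuous. Together with Lemma \ref{l:gap}, this proves the last statement. \qed

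\section{Proof of Theorem \ref{t:obs}}\label{a:obs}

\subsection*{The costs}

Since $\chi(M)\ne0$, we have $n\ge2$. The Green function $\mathcal G(p,x)$ of $M$ is smooth off the diagonal, tends to $+\infty$ as $d(p,x)\to0$, and satisfies $\operatorname{div}\operatorname{grad}_x\mathcal G=1/\operatorname{vol}(M)>0$ for $x\ne p$; see \cite[Chapter 4]{Aub}. In particular, $\mathcal G(p,\cdot)$ has no local maximum in $M\setminus\{p\}$.

Let $H=e^{-\mathcal G}$, extended by zero on the diagonal. Then $H$ is continuous, and $p$ is the only local minimizer of $H(p,\cdot)$. Let $\vartheta(s)=e^{-1/s}$ for $s>0$ and $\vartheta(s)=0$ otherwise. Put
\[
J_p(x)=\sum_{j\ge1}c_j\,\vartheta\big(H(p,x)-1/j\big).
\]
Each term vanishes near the diagonal and is therefore smooth on $M\times M$. Choose $c_j>0$ so that the $j$th term has $C^j$ norm at most $2^{-j}$. The sum is then smooth, vanishes on the diagonal, and is a strictly increasing function of $H$. So the costs $J_p$ have the stated properties.

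\subsection*{The periodic solution}

Let $\mathcal E=M\times\R^\ell$. For $p\in M$ and $\xi=(x,\zeta)\in M\times Z$, let $\Psi(p,\xi)\in M\times Z$ be the state at time $T$ of \eqref{e:law}, with cost $J_p$ and state $\xi$ at time $0$. Extend $\Psi$ to $M\times\mathcal E$ by first replacing $\zeta$ with its nearest point in $Z$. This creates no new solutions of $\Psi(p,\xi)=\xi$. The extension is continuous. By running the time from $T$ to $0$ and contracting $\R^\ell$, we see that it is homotopic to $(p,x,\zeta)\mapsto(x,0)$ through a homotopy with bounded image.

Suppose that the theorem fails. Then
\begin{equation}\label{e:near}
\Psi(p,x,\zeta)=(x,\zeta)\quad\Longrightarrow\quad d(x,p)<\iota(M).
\end{equation}
Let $\mathbb F$ be $\mathbb Q$ or $\mathbb Z/2$. Let $\mathcal B$ be a closed smooth manifold of dimension $i\ge1$, oriented if $\mathbb F=\mathbb Q$, and let $\varphi:\mathcal B\to M$ be continuous. We claim that
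\begin{equation}\label{e:transfer}
\chi(M)\,\varphi_*[\mathcal B]=0\quad\text{in }H_i(M;\mathbb F).
\end{equation}

Call a smooth family of self-maps of $\mathcal E$ \emph{regular} if its graph is transverse to the set where the value equals the argument in $\mathcal E$. By smooth approximation and the transversality theorem \cite{Hir}, the map $(b,\xi)\mapsto\Psi(\varphi(b),\xi)$ can be uniformly approximated by a regular family $\Psi_1:\mathcal B\times\mathcal E\to\mathcal E$ with bounded image. Its fixed point set
\[
\Sigma_1=\{(b,\xi):\Psi_1(b,\xi)=\xi\}
\]
is a closed $i$-dimensional manifold. On the closed set $\{d(x,\varphi(b))\ge\iota(M)\}$, the distance between $\xi$ and $\Psi(\varphi(b),\xi)$ is positive by \eqref{e:near}, and it tends to infinity with $|\zeta|$. It is therefore bounded away from zero. Taking the approximation close enough, we have $d(x,\varphi(b))<\iota(M)$ on $\Sigma_1$.

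Choose a smooth $f:M\to M$, homotopic to the identity, with nondegenerate fixed points. The family $\Psi_0(b,x,\zeta)=(f(x),0)$ is regular, and its fixed point set is $\Sigma_0=\mathcal B\times\operatorname{Fix}(f)\times\{0\}$. Join $\Psi_0$ to $\Psi_1$ by a regular family over $[0,1]\times\mathcal B$ with bounded image. Its fixed point set $\Sigma$ is a compact cobordism between $\Sigma_0$ and $\Sigma_1$. At each of its points, the linearized fixed point equation gives an exact sequence
\[
0\to T\Sigma\to T([0,1]\times\mathcal B)\oplus T_\xi\mathcal E\to T_\xi\mathcal E\to0.
\]
The space $T_\xi\mathcal E$ occurs twice. Hence an orientation of $\mathcal B$ orients $\Sigma$, whether or not $M$ is orientable. Up to a common sign, the copy of $\mathcal B$ in $\Sigma_0$ at $x\in\operatorname{Fix}(f)$ is oriented by the sign of $\det(I-T_xf)$. By the Lefschetz--Hopf theorem these signs add up to $\chi(M)$. Since $\mathcal E$ is connected,
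\[
[\Sigma_1]=\pm\chi(M)\,[\mathcal B\times\{\text{point}\}]\quad\text{in }H_i(\mathcal B\times\mathcal E;\mathbb F).
\]
The maps $(b,x,\zeta)\mapsto\varphi(b)$ and $(b,x,\zeta)\mapsto x$ send this class to $\pm\chi(M)\varphi_*[\mathcal B]$ and to $0$, respectively. On $\Sigma_1$ they are homotopic along the unique minimizing geodesics from $\varphi(b)$ to $x$. This proves \eqref{e:transfer}.

By Thom's theorem \cite{Thom}, the classes $\varphi_*[\mathcal B]$ with $\mathcal B$ closed and oriented span $H_i(M;\mathbb Q)$. Since $\chi(M)\ne0$, \eqref{e:transfer} gives $H_i(M;\mathbb Q)=0$ for all $i\ge1$. Thus $\chi(M)=1$. Now take $\mathbb F=\mathbb Z/2$, $\mathcal B=M$ and $\varphi$ the identity. Then \eqref{e:transfer} says that the mod $2$ fundamental class of $M$ is zero, which is false. \qed

\section{Proof of Theorem \ref{t:exact}}\label{a:exact}

\subsection*{Schedules}

Choose a nondecreasing function $\beta_0(t)\ge e^{t^2}$ with $\varrho_J(\beta_0(t))\le e^{-t^2}$. Choose a smooth function $\mu$ with $0<\mu(s)\le e^{-s}/\beta_0(s)$, and define $1/\beta(t)=\int_t^\infty\mu$. Then $\beta\ge\beta_0$ and $0\le\dot\beta\le\beta^2$. So $\beta$ is a schedule satisfying \eqref{e:sched}.

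The function $e^{t^2}$ is a schedule because $2t\le e^{t^2}$. Under the H\"older and growth conditions, $\varrho_J(b)\le Cb^{-c}$ for $b\ge1$ and some $C,c>0$. Hence \eqref{e:sched} holds for this schedule.

\subsection*{Step 1: basic estimates}

Fix a schedule satisfying \eqref{e:sched} and a solution of \eqref{e:exact}. Below, $C$ denotes constants independent of time. The fields $V_p$ form one smooth vector field on the compact manifold $M\times\hat M$. By the variational equations and Gronwall's inequality, the first and second derivatives of its time $t$ flow are at most $Ce^{C|t|}$. Hence
\begin{equation}\label{e:W}
|W(t,p,\xi)|\le Ce^{Ct},\qquad |W(t,p,\xi)-W(t,p',\xi)|\le Ce^{Ct}d(p,p').
\end{equation}
The cutoffs give
\begin{equation}\label{e:far}
W(t,p,\xi)=X_0(\xi)\quad\text{if }d(\pr\xi,p)\ge\rho.
\end{equation}

Write $g(t)=e^{\beta(t)^2-\beta(t)J(\xd(t))}$. This function is continuous and positive, and it tends to infinity. Define $t_j$ by $\phi_1(t_j)=4\pi j$, and consider a window $I=[t_j,t_{j+1}]$ with $b=\beta(t_j)$. All estimates that follow are for large $j$.

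The window has length $|I|\le4\pi e^{-2b^2}$. Since $1/\beta$ is $1$-Lipschitz, $\beta\le2b$ on $I$. Therefore $0\le\beta-b\le4b^2|I|\le1/b$ on $I$. It follows that, on $I$,
\begin{equation}\label{e:g}
C^{-1}\le g(t)\,e^{-b^2+bJ(\xd(t))}\le C,\qquad \dot\phi_m\le Cb^{m-1}e^{2b^2},\qquad \int_Ig\le Ce^{-b^2+Cb}.
\end{equation}
By \eqref{e:sched}, $e^{Ct_j}\le b$. With \eqref{e:W} and \eqref{e:g}, this shows that $x$ travels a distance at most $1/b$ during $I$.

\subsection*{Step 2: the weight concentrates on the best probes}

Let $J_I=\min\{J(q):t\in I,\ q\in\cB(x(t),a)\}$. By \eqref{e:cover}, this minimum is attained at a point $q'=P(x(t'),\lambda)$ with $t'\in I$ and $\lambda\in Q$. Apply Lemma \ref{l:fill} with $N=b$. By \eqref{e:g}, the resulting subinterval has length at least $C^{-1}b^{-m}|I|$. On it $d(\xd(t),q')\le C/b\le b^{-1/2}$. Therefore
\[
\int_Ig\ge C^{-1}b^{-m}|I|\exp\big(b^2-bJ_I-b\,\varpi(b^{-1/2})\big).
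\]
Put $\gamma_j=\varpi(b^{-1/2})+b^{-1/2}$ and $I'=\{t\in I:J(\xd(t))>J_I+\gamma_j\}$. The upper bound on $g$ in \eqref{e:g} gives
\begin{equation}\label{e:bad}
\int_{I'}g\le Cb^me^{-\sqrt b}\int_Ig\le\frac1b\int_Ig.
\end{equation}

\subsection*{Step 3: the best probes act like the minimizer}

We claim that, for $t\in I\setminus I'$,
\begin{equation}\label{e:good}
|W(t,\xd(t),\xi(t))-W(t,x^*,\xi(t))|\le Ce^{Ct}\varrho_J(b).
\end{equation}
If $d(x(t),x^*)\le a$, then $J_I=J(x^*)$. So $d(\xd(t),x^*)\le\varrho_J(b)$, and \eqref{e:W} applies.

Let $d(x(t),x^*)>a$, and suppose that $d(x(t),\xd(t))<\rho$. Then $\cB(\xd(t),a/2)\subset\cB(x(t),a)$, so $D_J(\xd(t))\le\gamma_j$. For large $j$ we have $\gamma_j<\Gamma_J(\rho)$, and hence $d(\xd(t),x^*)<\rho$. This gives $d(x(t),x^*)<2\rho<a$, a contradiction. Thus $d(x(t),\xd(t))\ge\rho$, and by \eqref{e:far} both vectors in \eqref{e:good} equal $X_0(\xi(t))$. The claim follows.

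\subsection*{Step 4: change of coordinates and time}

Write $V=V_{x^*}$ and $y(t)=\Phi^V_{-t}(\xi(t))$. By the definition of $W$,
\[
\dot y=g\,Y_{x^*}(y)+R,\qquad
R=-V(y)+g\,\big(\Phi^V_{-t}\big)_*\big(W(t,\xd,\xi)-W(t,x^*,\xi)\big).
\]
Use \eqref{e:good} on $I\setminus I'$, and \eqref{e:W} and \eqref{e:bad} on $I'$. This gives
\[
\int_I|R|\le\Big(\frac{\rho}{\min_Ig}+Ce^{Ct_j}\big(\varrho_J(b)+1/b\big)\Big)\int_Ig.
\]
By \eqref{e:sched}, the factor in parentheses tends to zero. For large $j$ it is at most $\delta/3$, where $\delta$ is the constant of Lemma \ref{l:brake}.

Introduce the time $\tau=\int g\,dt$, which tends to infinity. In this time,
\[
\frac{dy}{d\tau}=X_0(y)+uX_1(y)+\frac Rg,\qquad u=2\psi\big(2d(\pr y,x^*)/\rho\big).
\]
By \eqref{e:g}, late windows have $\tau$-length at most $1$. A late $\tau$-interval of length $1$ is thus covered by windows of total $\tau$-length at most $3$. So the integral of $|R/g|\,d\tau=|R|\,dt$ over it is at most $\delta$.

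Recall that $r=\rho/12$. We have $u=2$ when $d(\pr y,x^*)\le3r$, and $u=0$ outside $S=\{y:d(\pr y,x^*)<5r\}$. Apply Lemma \ref{l:brake}(a) on $\hat M$, from a sufficiently late initial time, with $p$ any point that projects to $x^*$. It gives $d(\pr y(t),x^*)<6r=\rho/2$ for all large $t$. On $B(x^*,\rho/2)$, the time $t$ flow of $V$ maps $\exp_{x^*}(v)$ to $\exp_{x^*}(e^{-t}v)$. Since $\xi(t)=\Phi^V_t(y(t))$, we conclude that $d(x(t),x^*)\le\rho e^{-t}/2\le ae^{-t}$ for all large $t$. \qed

\end{document}
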